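\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\bf Recovery of shared components by thinned dependent Dirichlet processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The thinned dependent Dirichlet process is meant to let groups share mixture components while weighting them differently. We ask whether its posterior finds the shared components when a fixed number of samples, of comparable and growing sizes, come from finite mixtures. For almost every choice of the true weights, we determine the least number of atoms the process needs. For Gaussian location--scale mixtures with Bernoulli thinning, we prove that any smaller number of posterior clusters misses a positive fraction of the data. If $G$ groups have the same $k$ components, this number is $G(k-1)+1$. Similar obstructions hold for order-based, local and Griffiths--Milne Dirichlet processes. For regular kernels on a compact parameter set, such as the Poisson and the Gaussian with known covariance, and for almost all weights, the components are recovered if and only if no group has two shared components. For two groups we also find the exact numbers of non-negligible clusters and of shared components that are split. We then show that thinning a different series representation preserves the Dirichlet marginals and removes the defect. For regular kernels and all weights, the new posterior recovers the components and the groups to which each belongs. A nested version also identifies the groups with equal distributions, provided each group has at least two components.
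\end{abstract}

\section{Introduction}

A main reason for fitting dependent nonparametric mixtures to grouped data is to learn which subpopulations the groups have in common. The hierarchical Dirichlet process \citep[HDP,][]{Teh} and the common atoms model \citep{Denti} place every atom in every group. The nested Dirichlet process \citep{Rod} has the opposite problem: two groups with one common atom must have the same distribution \citep{Cam}. More recent priors allow an atom to belong to any subset of the groups \citep{Bi,DNO}.

The thinned dependent Dirichlet process (thinned-DDP) of \citet{DNO} does so while keeping Dirichlet process (DP) marginals. Take independent $v_j\sim\mathrm{Beta}(1,\alpha)$ and $\theta_j\sim P_0$, as in \citet{Seth}, and binary variables $\ell_{j,g}$ indicating whether group $g\in\{1,\dots,G\}$ retains atom $j$. Then
\begin{equation}\label{eq:thin}
p_g=\sum_{j\ge1}\omega_{j,g}\delta_{\theta_j},\qquad
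\omega_{j,g}=v_j\ell_{j,g}\prod_{h<j}(1-v_h\ell_{h,g}).
\end{equation}
Under Bernoulli thinning this process has full weak support, and a shared atom can have different weights in different groups. The weights are not free, however. Each atom brings one continuous weight parameter, whatever the number of groups using it. If two groups consist of the same two atoms, the first has weight $v_1$ in both. Unequal weights can be fitted only by duplicating an atom.

We study what this does to the posterior. Theorem~\ref{thm:fail} shows that, for almost all true weights, the Gaussian mixture model of \citet{DNO} saves at most $G-1$ clusters compared with listing the components of each group separately. Theorems~\ref{thm:limit} and~\ref{thm:two} describe, for regular kernels, where the posterior goes instead. For example, if two groups have the same $k$ components with generic, slightly different weights, it shares $k-1$ of them correctly and breaks the last into $k$ clusters, each with a positive fraction of the data. Theorem~\ref{thm:new} gives a thinned process with DP marginals that, for regular kernels, learns both the components and the sharing pattern.

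The failure differs from the inconsistency found by \citet{MH}, which concerns the count of all clusters, however small. Here the extra clusters have linear size. It is closer to the degeneracy found by \citet{Cam}. Asymptotic results for dependent mixtures include those of \citet{Ngu}, on the base measure of the HDP, and \citet{Cat}, on densities. \citet{Asc} studies the mixing measure of a single DP. Our comparison of prior masses follows the approach of \citet{RM} to overfitted finite mixtures, and the exponents play the role of the learning coefficients of \citet{Wat}. The control of mixing measures through interpolating polynomials is in the spirit of \citet{WY}.

Section~\ref{sec:count} counts the atoms that a thinned-DDP needs. Section~\ref{sec:limit} studies the limiting posterior, and Section~\ref{sec:new} introduces the new process. All proofs are in the Supplementary Material.

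\section{Shared components in a thinned-DDP}\label{sec:count}

Let $\phi(\cdot\mid\theta)$ be a kernel and $\theta^0_1,\dots,\theta^0_k$ distinct points. Group $g$ contains the components in a nonempty set $S_g$, with $\bigcup_gS_g=\{1,\dots,k\}$. A component is \emph{shared} if it lies in at least two of these sets. The data are $G$ independent samples, the $g$th consisting of $n_g$ independent draws from
\[
f^0_g=\sum_{c=1}^kw_{c,g}\,\phi(\cdot\mid\theta^0_c),\qquad w_{c,g}>0\iff c\in S_g .
\]
The array $w$ ranges over a product of open simplices of dimension
\[
D=\sum_{g=1}^G(|S_g|-1),
\]
and ``almost every $w$'' refers to Lebesgue measure on this set. Throughout, $G$ and the truth are fixed, $n=\sum_gn_g\to\infty$, and $n_g\ge c_0n$ for some $c_0>0$. Limits of posterior probabilities are in probability under the truth.

The model is $f_g=\int\phi(\cdot\mid\theta)\,p_g(d\theta)$, with prior $\Pi$. A cluster is a set of observations allocated to the same atom. We call the thinning law \emph{rich} if $\ell$ is independent of all the other prior variables, every group retains infinitely many atoms, and every finite binary array has positive probability of being the initial segment of $\ell$. Bernoulli thinning is rich, with or without beta priors on the retention probabilities.

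\begin{definition}\label{def:rec}
The posterior \emph{recovers the components} if, for every $\eta>0$, with posterior probability tending to one there are distinct indices $j_1,\dots,j_k$ such that $|\theta_{j_c}-\theta^0_c|\le\eta$ and $|\omega_{j_c,g}-w_{c,g}|\le\eta$ for all $c,g$. It \emph{recovers the sharing pattern} if one can also require $\omega_{j_c,g}=0$ whenever $c\notin S_g$.
\end{definition}

This definition tolerates any number of extra clusters of vanishing total mass.

\begin{definition}
A \emph{representation} $R$ of $w$ is a finite list of $J=J(R)$ sticks $v_j\in(0,1]$, thinning variables $\ell_{j,g}$ and labels $a_j\in\{1,\dots,k\}$. Its weights, given by~\eqref{eq:thin}, must have no zero row $\omega_j=(\omega_{j,1},\dots,\omega_{j,G})$ and must satisfy $\sum_{j:a_j=c}\omega_{j,g}=w_{c,g}$ for all $c,g$.
\end{definition}

Let $\tau$ be the smallest size of a set of components that meets every $S_g$, and put
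\[
J^*=D+\tau=\sum_{g=1}^G|S_g|-(G-\tau).
\]

\begin{prop}\label{prop:count}
Every $w$ has a representation with $J^*$ atoms, and almost every $w$ has none with fewer. Moreover $J^*\ge k$, with equality if and only if no group has two shared components.
\end{prop}

\begin{theorem}\label{thm:fail}
Let $\phi$ be the univariate Gaussian density, with $\theta=(\mu,\sigma^2)$. The following hold for almost every $w$.
\begin{enumerate}
\item[(i)] There are a weak neighborhood $\mathcal U$ of $f^0_{1:G}$ and $\eta>0$ such that, whenever weights of the form~\eqref{eq:thin} give $f_{1:G}\in\mathcal U$, any $J^*-1$ atoms have total weight at most $1-\eta$ in some group.
\item[(ii)] If the thinning law is rich and $P_0$ has full support, then with posterior probability tending to one at least $c_0\eta n/2$ observations lie outside the $J^*-1$ largest clusters.
\end{enumerate}
\end{theorem}

Part (ii) covers the model fitted by \citet{DNO}. Twelve groups with the same three components give $J^*=25$. Their simulation study does not meet the obstruction. Its two generating mixtures have a single component in common, and further groups repeat them with identical weights.

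\subsection{Related processes}

The order-based DDP \citep{GS} and the local DP \citep{CD} have weights of the form~\eqref{eq:thin}, except that the order of the atoms may depend on $g$. The Griffiths--Milne DDP \citep{LNP} and the spatial normalized gamma process \citep{RT} have common jumps $s_j>0$:
\begin{equation}\label{eq:jump}
\omega_{j,g}=s_j\ell_{j,g}\Big/\sum_hs_h\ell_{h,g}.
\end{equation}
Join $g$ to $c$ when $c\in S_g$, and let $\kappa$ be the number of connected components of this bipartite graph.

\begin{prop}\label{prop:other}
Theorem~\ref{thm:fail}(i) also holds with group-specific orders. It holds for the weights~\eqref{eq:jump} with $D+\kappa$ in place of $J^*$, and $D+\kappa>k$ exactly when the graph has a cycle. In both cases the conclusion of part (ii) holds for any prior such that $\Pi\{\max_g\mathrm{KL}(f_g^0,f_g)<t\}>0$ for all $t>0$.
\end{prop}

\section{Limiting posterior of thinned-DDP mixtures}\label{sec:limit}

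For finer results we call the model \emph{regular} if the following conditions hold. The parameter set $\Theta\subset\mathbb R^d$ is compact and convex, with the $\theta_c^0$ in its interior. The density of $P_0$ is bounded away from zero and infinity on $\Theta$. The kernel is positive, and
\begin{enumerate}
\item[(R1)] every polynomial in $\theta$ has an unbiased estimator, based on one observation, whose second moment is bounded on $\Theta$;
\item[(R2)] for each $\theta'\in\Theta$, the map $\theta\mapsto\phi(\cdot\mid\theta)/\phi(\cdot\mid\theta')^{1/2}$ is twice continuously differentiable from $\Theta$ to $L^2$.
\end{enumerate}
Gaussian kernels with known covariance satisfy both, with Hermite polynomials in (R1). So do products of Poisson kernels with positive means, with falling factorials. The Gaussian location--scale kernel is not regular, and the remaining results do not cover it.

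For a representation $R$, put
\[
\rho(R)=\sum_{c=1}^k\operatorname{rank}\{\omega_j:a_j=c\}.
\]
Let $\nu\le\tau$ be the largest number of groups with pairwise disjoint sets $S_g$, and define
\[
\Lambda=\min\{J^*+\rho(R):J(R)=J^*\}+2\alpha(\tau-\nu)/d .
\]
The last term vanishes if some component is common to all groups. We say that $p_{1:G}$ is \emph{$\eta$-close} to $R$ if the entries of $R$ can be matched with distinct atoms of $p_{1:G}$ so that entry $j$ gets a location within $\eta$ of $\theta^0_{a_j}$ and weights within $\eta$ of its own. Finally, $Z_n$ denotes the marginal likelihood divided by the true likelihood.

\begin{theorem}\label{thm:limit}
Consider a regular thinned-DDP mixture with a rich thinning law. For almost every $w$ and every $\eta>0$, with posterior probability tending to one, $p_{1:G}$ is $\eta$-close to a representation $R$ such that
\begin{equation}\label{eq:good}
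J(R)+\rho(R)\le\Lambda .
\end{equation}
Moreover, $\log Z_n\le-\frac12\{D+\alpha\nu+d(J^*+k)/2\}\log n+o_P(\log n)$.
\end{theorem}

The quantity $J+\rho$ arises as follows. In a typical fit, the duplicates of a component lie within about $n^{-1/4}$ of it, and each linearly independent weighted mean of the duplicates lies within about $n^{-1/2}$. The prior probability of this is of order $n^{-d(J+\rho)/4}$. Since $k\le\rho(R)\le J(R)$, the representations in~\eqref{eq:good} have between $J^*$ and $2J^*-k+2\alpha(\tau-\nu)/d$ atoms.

\begin{cor}\label{cor:iff}
Under the assumptions of Theorem~\ref{thm:limit}, for almost every $w$, the posterior recovers the components if and only if no group has two shared components.
\end{cor}

\subsection{Two samples}

Let $G=2$ and $S_0=S_1\cap S_2\ne\emptyset$. Call $U\subseteq S_0$ \emph{admissible} if its elements have an ordering $c_1,\dots,c_u$ such that, with $w_{c_0,1}=w_{c_0,2}=1$,
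\begin{equation}\label{eq:adm}
\sum_{i=1}^u\prod_{h=1}^i\max_{g=1,2}\frac{w_{c_h,g}}{w_{c_{h-1},g}}\le1 .
\end{equation}
Singletons are admissible. Let $u^*$ be the largest size of an admissible set.

\begin{theorem}\label{thm:two}
In this setting, under the assumptions of Theorem~\ref{thm:limit} and for almost every $w$, each representation satisfying~\eqref{eq:good} has exactly $|S_1|+|S_2|-1$ atoms. The shared components that it represents by a single atom form an admissible set of size $u^*$.

Furthermore, there is $\eta_0>0$ such that, for every $\eta>0$, with posterior probability tending to one the $|S_1|+|S_2|-1$ largest clusters contain at least $\eta_0n$ observations each and at least $(1-\eta)n$ in total.
\end{theorem}

Thinning thus saves exactly one cluster, however many components the two samples share. Suppose that $S_1=S_2=\{1,\dots,k\}$ with $k\ge2$. There are $2k-1$ atoms, so some component is split. When the two weight vectors are equal, the sum in~\eqref{eq:adm} is $\sum_{c\in U}w_{c,1}$. Hence $u^*=k-1$ for almost every $w$ near such a point, and a single component is split into $k$ atoms.

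These results concern draws from the posterior. A point estimate of the partition may merge duplicates, and we make no claim about it. For $G>2$ and $J^*>k$ we have only the bounds above on the number of non-negligible clusters.

\section{Thinned-gamma dependent Dirichlet processes}\label{sec:new}

Thinning preserves the marginal law because it selects a subsequence of an iid sequence. It can therefore be applied to other series with iid ingredients. We use the series of \citet{Bon} for the gamma process.

\begin{definition}
Let $v_j$, $\theta_j$ and $\ell_{j,g}$ be as in~\eqref{eq:thin}, and let $e_{j,g}$ be independent standard exponential variables. The \emph{thinned-gamma DDP} is $p_g=\sum_j\omega_{j,g}\delta_{\theta_j}$, where
\begin{equation}\label{eq:new}
\omega_{j,g}=\frac{s_{j,g}}{T_g},\qquad
s_{j,g}=\ell_{j,g}\,e_{j,g}\prod_{h\le j}(1-v_h\ell_{h,g}),\qquad T_g=\sum_js_{j,g}.
\end{equation}
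\end{definition}

Without thinning, this is a normalized compound random measure of \citet{GL}.

\begin{prop}\label{prop:marg}
Given any thinning sequences with infinitely many ones, each $p_g$ in~\eqref{eq:new} is a DP with concentration $\alpha$ and base measure $P_0$, and $T_g\sim\mathrm{Gamma}(\alpha,1)$.
\end{prop}

Two features distinguish~\eqref{eq:new} from~\eqref{eq:thin}. The $e_{j,g}$ supply the missing degrees of freedom. In addition, a stick close to one suppresses its own atom as well as the later ones. A single such stick can therefore end all $G$ lists after the true components, even when no component is common to all groups. A group that lacks one of the earlier atoms then has to thin it out.

\begin{theorem}\label{thm:new}
Consider a regular thinned-gamma DDP mixture with a rich thinning law. For all sets $S_1,\dots,S_G$ and every $w$, the posterior recovers the components and the sharing pattern, and
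\[
\log Z_n=-\tfrac12(D+dk+\alpha)\log n+o_P(\log n).
\]
\end{theorem}

Here $D+dk$ is the dimension of the model in which the sharing pattern is known. By Theorem~\ref{thm:limit}, for almost every $w$ the Bayes factor of the new process against the thinned-DDP is at least $n^{d(J^*-k)/4-o_P(1)}$.

To cluster the groups as well, draw a partition of $\{1,\dots,G\}$ from a prior that charges every partition. Then draw a thinned-gamma DDP indexed by its blocks, with a rich thinning law, and give each group the measure of its block. The marginals are unchanged.

\begin{cor}\label{cor:nest}
Suppose that the model is regular and $|S_g|\ge2$ for all $g$. For every $w$, this nested posterior recovers the components and the sharing pattern, and concentrates on the partition of the groups defined by equality of the $f^0_g$.
\end{cor}

The same method applies to the HDP. Its weights are never zero, so it cannot recover a pattern in which some component is absent from some group.

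\begin{prop}\label{prop:hdp}
A regular HDP mixture with fixed concentration parameters recovers the components for every $w$.
\end{prop}

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

We write $\E_0$ for expectation under the truth. The positive constants $C$ and $C'$, and those implied by $\lesssim$ and $\gtrsim$, do not depend on $n$ or $\eps$.

\section{Proofs of the results in Section 2}

\subsection{Proof of Proposition~\ref{prop:count}}

Let $H$ be a set of $\tau$ components meeting every $S_g$, and choose $h_g\in H\cap S_g$. For each $g$ and each $c\in S_g\setminus\{h_g\}$, list an atom with label $c$, retained only by $g$, whose stick gives it weight $w_{c,g}$. Then, for each $h\in H$, list an atom with label $h$ and unit stick, retained by the groups with $h_g=h$. Every $h$ is used, by minimality of $H$. This is a representation with $D+\tau$ atoms, and in particular $J^*\ge k$.

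Let $\mathcal W_0$ be the set of $w$ that have a representation with fewer than $D$ sticks different from one. Fix the length, the labels, the thinning variables and the positions of the unit sticks. There are countably many choices, and for each of them $w$ is a polynomial function of fewer than $D$ variables. Hence $\mathcal W_0$ is null.

In any representation, the last atom with positive weight in group $g$ takes all the remaining mass. It therefore has a unit stick, and its label lies in $S_g$. The labels of the unit sticks thus meet every $S_g$, so there are at least $\tau$ unit sticks. For $w\notin\mathcal W_0$ this gives $J\ge J^*$. It also shows that a representation with $J^*$ atoms has exactly $\tau$ unit sticks and $D$ others.

If $J^*=k$, the list constructed above has one atom per component. Every shared component in $S_g$ must then equal $h_g$, so there is at most one. Conversely, suppose that each group has at most one shared component. Run the construction with $h_g$ equal to that component when it exists, and arbitrary in $S_g$ otherwise. This represents every $w$ with $k$ atoms, so $J^*\le k$. \qed

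\subsection{Proof of Theorem~\ref{thm:fail}}

\begin{lemma}\label{lem:closed}
Consider a sequence of weight arrays of the form~\eqref{eq:thin}. In each, select $J$ rows, in their order, and give them fixed labels $a_1,\dots,a_J$. Suppose that, for each $c$, the sum of the selected rows with label $c$ converges to $(w_{c,1},\dots,w_{c,G})$. Then every limit point of the selected rows is, after deletion of its zero rows, the weight array of a representation of $w$.
\end{lemma}

\begin{proof}
The weights in~\eqref{eq:thin} are characterized by
\begin{equation}\label{eq:rec}
\omega_{j,g}=v_j\ell_{j,g}\Big(1-\sum_{h<j}\omega_{h,g}\Big).
\end{equation}
Along a subsequence, the selected sticks converge and the selected thinning variables are constant. The unselected weights have total tending to zero in each group. So~\eqref{eq:rec} holds in the limit, with the sum restricted to selected rows. Deleting zero rows does not affect this recursion.
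\end{proof}

(i) Let $w\notin\mathcal W_0$, and suppose that the claim fails. There is then a sequence of mixtures converging weakly to $f^0_{1:G}$ in which $J^*-1$ atoms have total weight tending to one in every group. Along a subsequence, their weights converge to some $\bar\omega_{j,g}$. Along a further subsequence, each of their kernels converges vaguely to a measure $Q_j$ that is Gaussian, a point mass, or zero.

Thus $\sum_j\bar\omega_{j,g}Q_j$ has density $f_g^0$. This measure has mass one and no atoms, so $Q_j$ is a nondegenerate Gaussian whenever $\bar\omega_j\ne0$. Finite Gaussian mixtures determine their mixing measures \citep{Tei}. Each such $Q_j$ is therefore a true component, and the limiting weights add up to $w$. Lemma~\ref{lem:closed} gives a representation with fewer than $J^*$ atoms, a contradiction.

(ii) Take a representation $R$, with weights $\omega^R_{j,g}$. With positive prior probability, the first $J(R)$ atoms have its thinning pattern, and their sticks and locations are as close to its own as we please. The log-sum inequality gives
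\[
\mathrm{KL}(f_g^0,f_g)\le\sum_{j:\,\omega^R_{j,g}>0}\omega^R_{j,g}\Big[\log\frac{\omega^R_{j,g}}{\omega_{j,g}}+\mathrm{KL}\{\phi(\cdot\mid\theta^0_{a_j}),\phi(\cdot\mid\theta_j)\}\Big].
\]
Hence $\Pi\{\max_g\mathrm{KL}(f^0_g,f_g)<t\}>0$ for all $t>0$.

We now follow the argument of \citet{Sch}. Jensen's inequality on such a set and the law of large numbers give $Z_n\ge e^{-tn}$ with probability tending to one, for every $t>0$. We may assume that $\mathcal U$ is defined by finitely many bounded continuous functions. Since $n_g\ge c_0n$, Hoeffding's inequality gives a test of the truth against $\mathcal U^c$ with exponentially small errors. The posterior probability of $\mathcal U$ therefore tends to one.

Let $n_{j,g}$ be the number of observations of group $g$ allocated to atom $j$. Under the prior, given the weights, allocations are iid within groups. For fixed $t>0$, the Dvoretzky--Kiefer--Wolfowitz inequality shows that
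\begin{equation}\label{eq:dkw}
A_n=\Big\{\sup_{j,g}|n_{j,g}/n_g-\omega_{j,g}|>t\Big\}
\end{equation}
has prior probability at most $2Ge^{-c_0nt^2/2}$. Since $\E_0\{Z_n\Pi(A_n\mid y)\}\le\Pi(A_n)$, its posterior probability tends to zero. Take $t=\eta/(2J^*)$ and apply (i) to the atoms of the $J^*-1$ largest clusters. \qed

\subsection{Proof of Proposition~\ref{prop:other}}

Neither the lower bound in Proposition~\ref{prop:count} nor Lemma~\ref{lem:closed} uses that the groups have the same order. A finite list has finitely many orders, which can be fixed along with the other discrete data. This proves the first claim.

For~\eqref{eq:jump}, take the limit in the proof of Theorem~\ref{thm:fail}(i), and let $J<D+\kappa$ be the number of nonzero rows. Join $j$ to $g$ if $\bar\omega_{j,g}>0$. On any cycle $g_1,j_1,\dots,g_m,j_m,g_{m+1}=g_1$ of this graph,
\[
\prod_i\bar\omega_{j_i,g_i}=\prod_i\bar\omega_{j_i,g_{i+1}},
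\]
because the identity holds before the limit. Solving along a spanning forest gives positive numbers with $\bar\omega_{j,g}=\bar s_j/t_g$ on all edges. Each $t_g$ is the sum of the neighboring $\bar s_j$.

This graph has at least $\kappa$ connected components, and the $\bar s_j$ can be rescaled on each. For a given graph and labels, $w$ is thus a smooth function of at most $J-\kappa<D$ variables, and so lies in a null set.

The graph of groups and components has $D+G$ edges and $G+k$ vertices. It has a cycle exactly when $D+\kappa>k$. Finally, the proof of part (ii) used the prior only through the Kullback--Leibler condition. \qed

\section{Proofs of the results in Section 3}

\subsection{Two lemmas for regular models}

Let $p^0_g$ be the true mixing measure of group $g$. Let $V_{c,g}$, $c\in S_g$, be the Voronoi partition of $\Theta$ generated by its atoms. Define
\[
\Delta=\max_g\sum_{c\in S_g}\bigg\{|p_g(V_{c,g})-w_{c,g}|+\Big|\int_{V_{c,g}}(\theta-\theta_c^0)\,dp_g\Big|+\int_{V_{c,g}}|\theta-\theta^0_c|^2\,dp_g\bigg\}.
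\]
Let $L_n$ be the likelihood ratio against the truth, and $Z_n(A)=\int_AL_n\,d\Pi$.

\begin{lemma}\label{lem:post}
The following hold for any prior and any fixed event $A$.
\begin{enumerate}
\item[(a)] If $\Pi(\Delta\le\eps)\ge\eps^{\lambda+o(1)}$ as $\eps\to0$, then $\log Z_n\ge-\frac\lambda2\log n+o_P(\log n)$.
\item[(b)] If $\Pi(A,\Delta\le\eps)\le\eps^{\lambda'+o(1)}$ along $\eps=2^{-m}$, then $\log Z_n(A)\le-\frac{\lambda'}2\log n+o_P(\log n)$.
\end{enumerate}
If both hypotheses hold with $\lambda'>\lambda$, the posterior probability of $A$ tends to zero.
\end{lemma}

\begin{proof}
(a) Expand $\phi(\cdot\mid\theta)$ to first order around $\theta_c^0$ on $V_{c,g}$. By (R2), $\|(f_g-f_g^0)/(f_g^0)^{1/2}\|_2\le C\Delta$. On $B=\{\Delta\le n^{-1/2}/\log n\}$ we therefore have
\[
\E_0(L_n-1)^2\le(1+C^2\Delta^2)^n-1\to0
\]
uniformly. So $Z_n(B)/\Pi(B)\to1$ in probability.

(b) Fix $g$, and let $r(\theta)$ be the distance from $\theta$ to the atoms of $p_g^0$. The polynomial $\prod_{c\in S_g}|\theta-\theta_c^0|^2$ vanishes at these atoms and is $\gtrsim r^2$. Its integral therefore controls the third term of $\Delta$.

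Next consider the indicator of $V_{c,g}$ and its products with the coordinates of $\theta-\theta^0_c$. For each of these functions, choose a polynomial with the same value and gradient at every atom of $p^0_g$. The difference is bounded by $Cr^2$ on $\Theta$. We obtain finitely many polynomials $q$ such that
\[
\Delta\le C\max_{g,q}\Big|\int q\,d(p_g-p_g^0)\Big| .
\]

Put $\eps_n=n^{-1/2}\log n$ and $t=\eps_n/(2C)$. Split each sample into $\lfloor(\log n)^2/C'\rfloor$ blocks of equal size, discarding any leftover observations. Estimate $\int q\,dp_g$ by the median of the block means of the estimator in (R1). For large $C'$, Chebyshev's inequality shows that a block mean errs by more than $t$ with probability at most $1/4$, whatever $p_g$ is. By Hoeffding's inequality, the median errs by more than $t$ with probability smaller than any power of $1/n$.

Let the test $\psi_n$ reject when some median differs from $\int q\,dp^0_g$ by more than $t$. Then $\E_0\psi_n\to0$ and, for every $K$,
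\[
\E_0\{(1-\psi_n)Z_n(A)\}\le\Pi(A,\Delta\le\eps_n)+O(n^{-K}).
\]
Round $\eps_n$ up to a power of two and apply Markov's inequality.
\end{proof}

The second lemma applies when the atoms are iid from $P_0$ and independent of $(\omega,\ell)$. It also needs the following tail condition. For each $N$ there is a set $\mathcal I_N$ of at most $GN$ indices, determined by $\ell$, such that
\begin{equation}\label{eq:tail}
\E\sum_{j\notin\mathcal I_N}\omega_{j,g}\le Ce^{-N/C}\quad\text{for all }g.
\end{equation}
For the thinned-DDP, take the first $N$ indices retained by each group. The left side is then at most $\{\alpha/(1+\alpha)\}^N$.

Fix $b\in(0,1)$, and put $\xi=\eps^{1-b}$ and $N=\lceil(\log\eps)^2\rceil$. For a set of indices $I$ with labels $a=(a_j)_{j\in I}$, write $I^c_a=\{j\in I:a_j=c\}$. Define two events by requiring, for all $c$ and $g$,
\begin{align*}
W(I,a):\quad&\Big|\sum_{j\in I^c_a}\omega_{j,g}-w_{c,g}\Big|\le\xi,\\
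X(I,a):\quad&\Big|\sum_{j\in I^c_a}\omega_{j,g}(\theta_j-\theta_c^0)\Big|\le\xi\quad\text{and}\quad\sum_{j\in I^c_a}\omega_{j,g}|\theta_j-\theta_c^0|^2\le\xi .
\end{align*}
We also write $I_g=\{j\in I:a_j\in S_g\}$. On $W(I,a)$, group $g$ has weight at most $k\xi$ outside $I_g$. The \emph{size} of a row is its largest entry.

\begin{lemma}\label{lem:red}
(a) For all $b$ and $K$ there is $M$ such that, up to prior probability $O(\eps^K)$, the event $\{\Delta\le\eps\}$ is covered by the events $W(I,a)\cap X(I,a)$ with $I\subseteq\mathcal I_N$ and $|I|\le M$. The number of these pairs $(I,a)$ is at most $\eps^{-o(1)}$.

(b) Fix $\zeta>0$. Suppose that $J$ rows in $I$ have size at least $\zeta$. Suppose also that, for each $c$, those among them with label $c$ have a $\rho_c\times\rho_c$ minor of modulus at least $\zeta$. Then
\[
\Pi\{X(I,a)\mid\omega,\ell\}\lesssim\xi^{d(J+\sum_c\rho_c)/2}.
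\]
\end{lemma}

\begin{proof}
(a) Let $I$ consist of the rows in $\mathcal I_N$ of size at least $\eps^{1-b/2}$. By~\eqref{eq:tail} and Markov's inequality, outside an event of probability $O(\eps^K)$ the other rows have total weight at most $\eps+GN\eps^{1-b/2}=o(\xi)$ in each group.

If $\Delta\le\eps$, each atom in $I$ lies within $\eps^{b/4}$ of a true atom, which defines its label. Given the weights, $M+1$ specified atoms do so with probability at most $(C\eps^{bd/4})^{M+1}$. For large $M$ we may therefore assume $|I|\le M$.

For small $\eps$, an atom of $I$ with label $c\in S_g$ lies in $V_{c,g}$. The atoms of $I$ with labels outside $S_g$ stay away from the support of $p_g^0$, so their total weight in group $g$ is $O(\eps)$. The inequalities defining $W$ and $X$ now follow from $\Delta\le\eps$.

(b) Condition on all locations except those belonging to the rows of the minors. For each $c$, the first inequality in $X$ confines the corresponding $\rho_c$ locations to a set of volume $O(\xi^{d\rho_c})$. The second inequality confines each of the other $J-\sum_c\rho_c$ locations to a ball of radius $(\xi/\zeta)^{1/2}$. The bound follows because $P_0$ has a bounded density.
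\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\emph{Lower bound.} Let $w\notin\mathcal W_0$, and let $R$ attain the minimum in the definition of $\Lambda$. Impose its thinning pattern on the first $J^*$ atoms. Require the $D$ non-unit sticks and the $\tau$ unit sticks to be within $\eps$ of their values in $R$. This has probability $\gtrsim\eps^{D+\alpha\tau}$. The weights are then within $O(\eps)$ of those of $R$, and the remaining mass is $O(\eps)$.

Require also that, for all $j\le J^*$, $c$ and $g$,
\[
|\theta_j-\theta^0_{a_j}|\le\eps^{1/2},\qquad\Big|\sum_{j:a_j=c}\omega^R_{j,g}(\theta_j-\theta_c^0)\Big|\le\eps .
\]
The linear constraints have rank $d\rho(R)$, so this has probability $\gtrsim\eps^{d\{J^*+\rho(R)\}/2}$. Together these conditions imply $\Delta\le C\eps$. Hence Lemma~\ref{lem:post}(a) applies with
\[
\lambda=D+\alpha\nu+d\Lambda/2 .
\]

\emph{The weights.} For given $b$ and $M$, let $Q_w(\eps)$ be the expected number of pairs $(I,a)$ in Lemma~\ref{lem:red}(a) for which $W(I,a)$ holds. We bound $Q_w$ by integrating over $w$.

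For fixed weights and fixed $(I,a)$, the set of $w$ satisfying $W(I,a)$ has measure $O(\xi^D)$. By~\eqref{eq:thin},
\[
\sum_{j\in I_g}\omega_{j,g}\le1-\prod_{j\in I_g}(1-v_j).
\]
The set is therefore empty unless $\prod_{j\in I_g}(1-v_j)\le k\xi$ for all $g$. Given $\ell$, each of these events has probability at most $\xi^{\alpha-o(1)}$, since $|I_g|\le M$ and the variables $-\log(1-v_j)$ are exponential with rate $\alpha$. For $\nu$ groups with disjoint $S_g$, the sets $I_g$ are disjoint and the events are independent. Thus
\[
\int Q_w(\eps)\,dw\le\xi^{D+\alpha\nu-o(1)} .
\]
At $\eps=2^{-m}$, the set where $Q_w$ exceeds $m^2$ times this bound has measure at most $m^{-2}$. By the Borel--Cantelli lemma, for almost every $w$,
\begin{equation}\label{eq:Q}
Q_w(\eps)\le\xi^{D+\alpha\nu-o(1)}\quad\text{along }\eps=2^{-m},
\end{equation}
simultaneously for all rational $b$ and all $M$. Fix such a $w\notin\mathcal W_0$.

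\emph{The locations.} Choose a rational $b$ so small that
\[
\lambda'=(1-b)\{D+\alpha\nu+d(\lfloor\Lambda\rfloor+1)/2\}>\lambda ,
\]
and take $M$ from Lemma~\ref{lem:red}(a) with $K>\lambda'$. Consider the labelled arrays $(\omega_j,a_j)_{j\in I}$, $|I|\le M$, that can occur on $W(I,a)$. Their limit points as $\eps\to0$ form a compact set. By Lemma~\ref{lem:closed}, each is a representation padded with zero rows.

Give each limit point an open neighborhood, of radius at most $\eta$, on which its nonzero rows and nonzero minors stay bounded away from zero. Extract a finite subcover. For small $\eps$, every array occurring on $W(I,a)$ lies in this subcover.

By Lemma~\ref{lem:red}(b) and~\eqref{eq:Q}, the neighborhood of a representation $R$ contributes at most
\begin{equation}\label{eq:contr}
\xi^{D+\alpha\nu+d\{J(R)+\rho(R)\}/2-o(1)}
\end{equation}
to $\Pi(\Delta\le\eps)$. If $R$ violates~\eqref{eq:good}, this is at most $\eps^{\lambda'-o(1)}$. If $R$ satisfies~\eqref{eq:good}, then $X(I,a)$ makes $p_{1:G}$ $\eta$-close to $R$ for small $\eps$. Lemma~\ref{lem:post} proves the first assertion.

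Every representation has $J+\rho\ge J^*+k$. The bound on $Z_n$ follows from~\eqref{eq:contr} and Lemma~\ref{lem:post}(b), on letting $b\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:iff}}

Suppose that no group has two shared components. In each connected component of the graph, the sets $S_g$ have a common element, so $\tau=\nu=\kappa$. Also $J^*=k$, and hence $\Lambda=2k$. As $\rho\ge k$, condition~\eqref{eq:good} forces $J=k$, and Theorem~\ref{thm:limit} gives recovery.

Otherwise $J^*>k$. For $w\notin\mathcal W_0$, Lemma~\ref{lem:closed} shows that the event in Definition~\ref{def:rec} is empty for small $\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Here $\tau=\nu=1$ and $J^*=|S_1|+|S_2|-1$. Write $w_c=(w_{c,1},w_{c,2})$ and $\gamma(c,c')=\max_gw_{c,g}/w_{c',g}$. Then
\begin{equation}\label{eq:tri}
\gamma(c,c'')\le\gamma(c,c')\,\gamma(c',c'').
\end{equation}
Let $U(R)$ be the set of shared components whose rows in $R$ have rank one. Then $\rho(R)=k+|S_0|-|U(R)|$.

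\emph{Step 1: $U(R)$ is admissible.} List in order the atoms with labels in $U(R)$, and call these labels $c_1,\dots,c_s$, with repetitions. The $i$th row is $m_iw_{c_i}$, where the $m_i>0$ sum to one within each label.

Both groups retain this atom. By~\eqref{eq:rec}, the vector of remaining masses just before it is a multiple $x_iw_{c_i}$ of its row. Remaining masses decrease along the list, so
\[
1\ge x_1\gamma(c_1,c_0),\qquad x_i\ge m_i+x_{i+1}\gamma(c_{i+1},c_i)\quad(i<s),\qquad x_s\ge m_s .
\]
Hence $\sum_im_i\prod_{h\le i}\gamma(c_h,c_{h-1})\le1$.

Order $U(R)$ by first appearance. By~\eqref{eq:tri}, the product attached to $c$ in~\eqref{eq:adm} is at most the product attached above to any occurrence of $c$. Averaging with the weights $m_i$ and summing over $c$ gives~\eqref{eq:adm}.

\emph{Step 2: every nonempty admissible $U$ is contained in $U(R)$ for some $R$ with at most $J^*$ atoms.} Take an ordering satisfying~\eqref{eq:adm}. Set $x_u=1$ and $x_i=1+x_{i+1}\gamma(c_{i+1},c_i)$ for $i<u$. Define
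\[
q_0=(1,1)-x_1w_{c_1},\qquad q_i=(x_i-1)w_{c_i}-x_{i+1}w_{c_{i+1}}\quad(1\le i<u).
\]
These vectors are nonnegative and sum to $(1,1)-\sum_{c\in U}w_c$. Each $q_i$ with $i\ge1$ has a zero coordinate.

For $i=1,\dots,u$, first list atoms retained by a single group, with total weight $q_{i-1}$. Then list an atom with label $c_i$ and stick $1/x_i$, retained by both groups. Its row is $w_{c_i}$.

To label the atoms private to group $g$, fill the nonzero slots $q_{i,g}$ successively with the masses $w_{c,g}$, $c\in S_g\setminus U$. If there are $t_g>0$ slots, this takes at most $t_g+|S_g|-u-1$ atoms. If $t_g=0$, it takes none, and $|S_g|=u$. We have $t_1+t_2\le u+1$ and $t_g\le u$. In every case, the total number of atoms is at most $|S_1|+|S_2|-1$.

\emph{Step 3: the optimal representations.} For $w\notin\mathcal W_0$, Steps 1 and 2 give
\[
\Lambda=J^*+k+|S_0|-u^* .
\]
Every $R$ has $J(R)\ge J^*$ and $|U(R)|\le u^*$. So~\eqref{eq:good} forces equality in both.

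It remains to show that each $c\in U(R)$ then has a single atom. Suppose that it has two, $i<i'$. Their rows are positive and proportional, so
\[
\prod_{i<h<i'}(1-v_h\ell_{h,1})=\prod_{i<h<i'}(1-v_h\ell_{h,2}),
\]
and all sticks between $i$ and $i'$ are smaller than one.

If some atom between them is retained by one group only, this is a nontrivial polynomial equation in the $D$ non-unit sticks. Its solutions form a null set, whose polynomial image is null. We exclude these finitely many images. Otherwise, all rows from $i$ to $i'$ are proportional to the remaining mass vector. They can then be reordered and the two rows of $c$ merged. This gives a representation with $J^*-1$ atoms, which is impossible.

Finally, the rows of representations with $J^*$ atoms have sizes bounded away from zero. Otherwise Lemma~\ref{lem:closed} would produce a shorter representation. The assertion on clusters follows from Theorem~\ref{thm:limit} and the argument at~\eqref{eq:dkw}, which applies by Lemma~\ref{lem:post}(a). \qed

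\section{Proofs of the results in Section 4}

\subsection{Proof of Proposition~\ref{prop:marg}}

Over the indices retained by $g$, the products in~\eqref{eq:new} form a Poisson process on $(0,1)$ with intensity $\alpha/t$. After multiplication by independent exponential marks, the intensity at $s$ is
\[
\int_0^1\alpha t^{-2}e^{-s/t}\,dt=\alpha s^{-1}e^{-s}.
\]
So $\sum_js_{j,g}\delta_{\theta_j}$ is a gamma process with shape measure $\alpha P_0$. \qed

\subsection{Proof of Theorem~\ref{thm:new}}

Let $\mathcal I_N$ again consist of the first $N$ indices retained by each group. Fix $g$ and renumber its retained atoms. The weight after the $N$th is at most
\[
Y=e_{1,g}^{-1}\,\Gamma\prod_{h=2}^N(1-v_h),
\]
where $\Gamma\sim\mathrm{Gamma}(\alpha,1)$ and the factors are independent. Since $\min(1,Y)\le Y^{1/2}$, condition~\eqref{eq:tail} holds. Put $\lambda=D+dk+\alpha$.

\emph{Lower bound.} With positive probability, atom $c\le k$ is retained exactly by the groups with $c\in S_g$, atom $k+1$ is retained by all groups, and $v_1,\dots,v_k\le1/2$. Condition on $\ell$ and $v_1,\dots,v_k$ in this event.

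The $s_{c,g}$, $c\in S_g$, are independent exponentials with means in $[2^{-k},1]$. With probability $\gtrsim\eps^D$, in every group their sum is at least one and their proportions are within $\eps$ of $w_{c,g}$. Independently, $1-v_{k+1}\le\eps$ with probability $\eps^\alpha$.

Also $\sum_{j>k}s_{j,g}\le(1-v_{k+1})\Gamma_g$, where each $\Gamma_g$ is $\mathrm{Gamma}(\alpha+1,1)$ and the vector $(\Gamma_g)$ is independent of the preceding variables. All the $\Gamma_g$ are below a constant with probability at least $1/2$. Finally, $|\theta_c-\theta_c^0|\le\eps$ for all $c\le k$ with probability $\gtrsim\eps^{dk}$. Hence $\Pi(\Delta\le C\eps)\gtrsim\eps^\lambda$.

\emph{The weights.} Apply Lemma~\ref{lem:red}(a) with $K>\lambda+1$. We may assume that $T_g\le N$ and $e_{j,g}\le N$ for all $g$ and $j\in\mathcal I_N$, as the exceptional probability is $O(\eps^K)$. Condition on $\ell$ and fix $(I,a)$.

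Let $\zeta=\min\{w_{c,g}:c\in S_g\}/(2M)$. On $W(I,a)$, for each $g$ and $c\in S_g$, some $j(c,g)\in I_a^c$ has weight at least $\zeta$ in group $g$. There are boundedly many choices of these indices, and we fix one.

Choose $c_g\in S_g$, and let $\mathcal E$ be the collection of the $D$ variables $e_{j(c,g),g}$ with $c\in S_g\setminus\{c_g\}$. The sum $B_g=\sum_{j\in I_a^{c_g}}s_{j,g}$ does not involve $\mathcal E$. For $c\in S_g\setminus\{c_g\}$ we must have
\[
\sum_{j\in I_a^c}s_{j,g}=B_g\{w_{c,g}/w_{c_g,g}+O(\xi)\},\qquad s_{j(c,g),g}\ge\zeta B_g .
\]
Given all variables outside $\mathcal E$, this confines $\log e_{j(c,g),g}$ to an interval of length $O(\xi)$. The logarithm of an exponential variable has a bounded density. These constraints therefore have conditional probability $O(\xi^D)$.

Now take any $h$ and $c\in S_h$, and put $i=j(c,h)$. On $W(I,a)$ we have $\sum_{j>i,\,j\notin I}s_{j,h}\le(k\xi/\zeta)s_{i,h}$. Dividing by the product up to $i$ gives
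\begin{equation}\label{eq:end}
\Gamma\prod_{j\in I,\,j>i}(1-v_j)\le kN\xi/\zeta,\qquad
\Gamma=\sum_{j>i,\,j\notin I}\ell_{j,h}e_{j,h}\prod_{\substack{i<m\le j\\ m\notin I}}(1-v_m\ell_{m,h}).
\end{equation}
By Proposition~\ref{prop:marg}, $\Gamma\sim\mathrm{Gamma}(\alpha,1)$. The left side has at most $M+1$ independent factors, each with finite negative moments of all orders below $\alpha$. So~\eqref{eq:end} has probability at most $\xi^{\alpha-o(1)}$. It does not involve $\mathcal E$. Hence, outside the discarded event, $W(I,a)$ has probability at most $\xi^{D+\alpha-o(1)}$.

\emph{The components.} Lemma~\ref{lem:red}(b), with one row per label, supplies the factor $\xi^{dk}$. Since $b$ is arbitrary, $\Pi(\Delta\le\eps)\le\eps^{\lambda-o(1)}$, and Lemma~\ref{lem:post} gives the expansion of $\log Z_n$.

Put $\zeta'=\min\{\zeta,\eta/(2M)\}$. If some label has two rows of size at least $\zeta'$, Lemma~\ref{lem:red}(b) supplies an extra factor $\xi^{d/2}$. Otherwise $j(c,g)=j_c$ does not depend on $g$. For small $\eps$, the indices $j_c$ then satisfy the inequalities in Definition~\ref{def:rec}.

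\emph{The sharing pattern.} Suppose that $i=j(c,h)$ is retained by a group $g$ with $c\notin S_g$. Let $i'\le i$ be the first index retained by $g$ outside $I_g$. Then $\omega_{i',g}\le k\xi$, so
\begin{equation}\label{eq:wrong}
e_{i',g}\prod_{m\le i'}(1-v_m\ell_{m,g})\le kN\xi .
\end{equation}
The product has at most $M+1$ nontrivial factors. By negative moments again, \eqref{eq:wrong} has probability at most $\xi^{\min(\alpha,1)-o(1)}$.

This event involves only sticks with index at most $i$ and the variable $e_{i',g}$, which is not in $\mathcal E$. Since $g\ne h$, it is independent of~\eqref{eq:end}. It therefore contributes an extra factor.

Let $A$ be the event that no indices satisfy all the requirements of Definition~\ref{def:rec}, including the exact zeros, at level $\eta$. We have shown that
\[
\Pi(A,\Delta\le\eps)\le\eps^{(1-b)\{\lambda+\min(\alpha,1/2)\}-o(1)} .
\]
For small $b$ the exponent exceeds $\lambda$, and Lemma~\ref{lem:post} completes the proof. \qed

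\subsection{Proof of Corollary~\ref{cor:nest}}

By (R1), $f_g^0=f_h^0$ if and only if $p_g^0=p_h^0$. If a partition puts two groups with different true distributions in one block, then $\Delta$ is bounded away from zero under it.

Every other partition $\mathcal P$ refines the true one. Conditionally on $\mathcal P$, the bounds in the preceding proof hold with one group per block. Thus $D$ is replaced by $D_{\mathcal P}=\sum_{B\in\mathcal P}(|S_B|-1)$, where $S_B$ is the common value of $S_g$ on $B$. Since $|S_B|\ge2$, the true partition is the unique minimizer of $D_{\mathcal P}$. Lemma~\ref{lem:post} excludes the other partitions and, under the true one, the event $A$. \qed

\subsection{Proof of Proposition~\ref{prop:hdp}}

Let $\beta_j$ be the stick-breaking weights of the common base measure, and let $\alpha$ be the group-level concentration. Condition~\eqref{eq:tail} holds with $\mathcal I_N=\{1,\dots,N\}$. Let $m_*=\min_c|\{g:c\notin S_g\}|$, attained at $c_*$.

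Given $\beta$, the groups are independent. The weight of group $g$ outside $I_g$ has a beta law with parameters $\alpha\{1-\beta(I_g)\}$ and $\alpha\beta(I_g)$. It is independent of the proportions of the labels within $I_g$, which are Dirichlet with total parameter at most $\alpha$. Such Dirichlet densities are uniformly bounded on compact subsets of the open simplex. Also, a $\mathrm{Beta}(t,\alpha-t)$ variable is below $k\xi$ with probability $O(\xi^t)$, uniformly in $t$. Since $\sum_g\{1-\beta(I_g)\}\ge m_*$, we obtain
\[
\Pi\{W(I,a)\}\lesssim\xi^{D+\alpha m_*}.
\]

For the lower bound, fix $t>0$. Restrict $(\beta_1,\dots,\beta_k)$ to a compact interior set of positive probability on which $\beta_{c_*}\ge1-t$, and use atom $c$ for component $c$. The same beta and Dirichlet laws give
\[
\Pi(\Delta\le C\eps)\gtrsim\eps^{D+dk+\alpha(m_*+Gt)} .
\]
As $t$ is arbitrary, Lemma~\ref{lem:post}(a) applies with $\lambda=D+dk+\alpha m_*$. As in the proof of Theorem~\ref{thm:new}, a label with two rows of size at least $\zeta'$ costs an extra factor $\xi^{d/2}$, and Lemma~\ref{lem:post} excludes it. \qed

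\end{document}
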